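# Evaluation Complexity of an Affine-Scaling Secant Algorithm for Convex Nonlinear Programming on the Simplex

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many evaluations of functions and first derivatives are needed to solve a convex program with $m$ nonlinear constraints over a polytope in the unit simplex of $\mathbb R^n$. Suppose that, within $\ell_1$ distance one of the polytope, the entries of the Hessians are bounded by $L$ and are $\nu$-Hölder continuous in the $\ell_1$ norm with constant $M$. For every $q<2+3\nu/2$, a deterministic algorithm finds an $\epsilon$-feasible, $\epsilon$-optimal point with $\mathcal O(1+(L/\epsilon)^{1/3}+(M/\epsilon)^{1/q})$ evaluations, up to polylogarithmic factors. The dimensions $m$ and $n$ enter only through those factors, and no constraint qualification is needed. Terms with discontinuous second derivatives are also allowed if their curvature is dominated by fixed unknown matrices with diagonal at most $L$. Lower bounds show that the resulting exponent $\max\{1/3,\,2/(4+3\nu)\}$ is optimal for deterministic algorithms, and that exact Hessians cannot improve it when $\nu\le 2/3$. The arithmetic cost of the auxiliary problems is not counted.

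**Keywords:** affine scaling, secant methods, evaluation complexity, convex nonlinear programming

## 1. Introduction

Algorithms for nonlinear programming often replace the Hessian of the Lagrangian by information drawn from differences of gradients. Near a nondegenerate solution little is lost, since the theory of Dennis and Moré [4] still yields superlinear convergence. Much less is known about the global price of this replacement when the numbers of variables and constraints are large.

For primal-dual interior-point methods, the local theory can be found in El-Bakry et al. [5] and Yamashita and Yabe [22]. Vicente [21] developed it for the affine scaling of Coleman and Li [2], in which a variable is scaled by the square root of its distance to a bound. His analysis covers quasi-Newton matrices and inexact steps, and leaves global convergence and complexity aside.

For convex problems with Lipschitz gradients, accelerated methods need $\tilde{\mathcal O}(\epsilon^{-1/2})$ evaluations, also in the presence of smooth constraints (Nesterov [19], Zhang and Lan [24]). The tilde hides logarithmic factors. Guzmán and Nemirovski [7] showed that this exponent is optimal on the $\ell_1$ ball when smoothness is measured in the $\ell_1$ norm. With exact $\nu$-Hölder Hessians and no nonlinear constraints, the exponent drops to $2/(4+3\nu)$; see Monteiro and Svaiter [17] and Contreras et al. [3]. The methods of [8, 16, 23] approximate or reuse Hessians, and their improvements on $\epsilon^{-1/2}$, counted in gradients, carry powers of $n$.

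Dimension-free improvements are known for special classes. Liu et al. [12] obtained $\tilde{\mathcal O}(\epsilon^{-3/7})$ for unconstrained problems with Lipschitz Hessians of bounded trace. On the $\ell_1$ ball, Ouyang [20] obtained $\mathcal O(\epsilon^{-1/3})$ for quadratics by symmetric rank-one updates, and Loginov et al. [13] treated nonquadratic functions by an accelerated level method. Both measure smoothness in the Euclidean norm, where the constant can be $n$ times the largest entry of the Hessian. Closest to our approach is the work of Karmarkar, O'Carroll, and Sidford [9] on bilinear games. They use the fact that a matrix with bounded entries has bounded Frobenius norm after square-root scaling, and they control the total movement of that scaling. We use both ideas.

Our aim is a global counterpart of the local quasi-Newton theory for convex programs on the simplex, with any number of nonlinear constraints. We show that first derivatives attain the exponent of the optimal second-order methods, up to an arbitrarily small loss, at the additive cost $\tilde{\mathcal O}((L/\epsilon)^{1/3})$. A cost of this order is already forced by a single quadratic function. The algorithm keeps the square-root scaling and the secant information on a Lagrangian, but it is not the iteration of [21]. It uses exact centers of gravity, as does the method of Levin [11], and we make no claim about its arithmetic cost or about nonconvex problems. Section 2 describes the algorithm, Section 3 contains the technical lemmas, and Section 4 gives the upper and lower bounds.

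## 2. The affine-scaling secant algorithm

We study the problem

$$
\begin{array}{ll}\text{minimize}& f(x)\\ \text{subject to}& g(x)\le 0,\\ & x\in P=\{x\in\mathbb R^n: Ax=0,\ e^\top x=1,\ x\ge0\},\end{array}\tag{1}
$$

where $e=(1,\dots,1)^\top$, $f:\Omega\to\mathbb R$, $g:\Omega\to\mathbb R^m$, and $m\ge0$. Bounded polytopes in standard form, and $\ell_1$ balls, can be brought to the form of $P$ by scaling, splitting, and slack variables.

An *evaluation* returns $f$, $g$, $\nabla f$, and $\nabla g$ at one point. An *$\epsilon$-solution* is a point $x\in P$ with $f(x)\le f_*+\epsilon$ and $g_i(x)\le\epsilon$ for all $i$, where $f_*$ is the optimal value. For a symmetric matrix $Q$, we write $Q[s]=s^\top Qs$ and $|Q|=\max_{i,j}|Q_{ij}|$. The norm $\|\cdot\|$ is Euclidean.

### 2.1. Motivation

Let $w$ belong to the simplex and $W=\operatorname{diag}(w)$. Then

$$
\|W^{1/2}QW^{1/2}\|_F\le |Q|,\qquad \operatorname{tr}(W^{1/2}QW^{1/2})\le |Q|.\tag{2}
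$$

A scaled Hessian therefore has few large eigenvalues, whatever the value of $n$. Steps that are conjugate to earlier steps cannot keep meeting large curvature.

Three devices turn this observation into an algorithm.

1. A localization scheme either finds a short step that is nearly orthogonal to all earlier secant vectors, or reduces a mass by a fixed factor.
2. Multiplicative weights [1] combine the $m+1$ functions into one Lagrangian, so that one secant vector per step suffices.
3. The functions are evaluated at points pulled back toward earlier iterates, on several time scales. Convexity then bounds the curvature at a new point by the curvature at an earlier point plus a gap in Jensen's inequality, and these gaps can be summed.

We make the following assumptions.

**Assumption 2.1**

1. Problem (1) is feasible, and a point $x_0\in P$ with $x_0>0$ is given. The open convex set $\Omega$ contains all points within $\ell_1$ distance one of $P$.
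2. Constants $L>0$, $M\ge0$, and $\nu\in[0,1]$ are given. Each $h\in\{f,g_1,\dots,g_m\}$ is a sum $h=\varphi+\psi$ of two convex functions on $\Omega$ such that:
   - (a) $\frac12H[x]-\varphi(x)$ is convex for some $H\succeq0$ with $|H|\le L$;
   - (b) $\psi$ is twice continuously differentiable, $|\nabla^2\psi(x)|\le L$, and $|\nabla^2\psi(x)-\nabla^2\psi(y)|\le M\|x-y\|_1^\nu$ for $x\neq y$ in $\Omega$.

The algorithm knows neither the decompositions nor the matrices $H$, which may differ from one function to another. Condition (a) covers functions with a Euclidean Lipschitz gradient ($H=LI$), and Huber or squared hinge losses for data with normalized columns. Condition (b) covers, for instance, the log-sum-exp of any number of linear forms with bounded coefficients.

### 2.2. Notation

Fix $\epsilon>0$ and an integer $d\ge1$, and set

$$
q=2+\frac{3\nu}2-\frac{\nu}{2d},\qquad N_\epsilon=1+\Big(\frac{2L}\epsilon\Big)^{1/3}+\Big(\frac{2M}\epsilon\Big)^{1/q}.
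$$

Let $b\ge2$ be the smallest integer for which

$$
T=b^d,\qquad J=\lceil\log_2(2(m+1)nT^4)\rceil,\qquad U=8^{d+7}d^2J^{d+6}
$$

satisfy $T\ge UN_\epsilon$. Since $q\ge 2$, every $\Delta\ge\epsilon/2$ satisfies

$$
L\le \Delta T^3/U,\qquad M\le\Delta T^q/U^2,\qquad U\le T.\tag{3}
$$

*Scaled distance.* For $u,v$ in the simplex, let

$$
\chi(u,v)=\sum_i\frac{(u_i-v_i)^2}{u_i+v_i},\qquad \eta(u)=\ln n+\sum_iu_i\ln u_i\in[0,\ln n],
$$

with $0/0=0\ln 0=0$. For short steps, $2\chi(v,v+s)$ is close to $\|\operatorname{diag}(v)^{-1/2}s\|^2$. With square roots taken componentwise,

$$
\|u-v\|_1^2\le2\chi(u,v),\qquad \|\sqrt u-\sqrt v\|^2\le\chi(u,v),\qquad
\eta\Big(\frac{u+v}2\Big)\le\frac{\eta(u)+\eta(v)}2-\frac{\chi(u,v)}4.\tag{4}
$$

The last inequality follows from $(1+t)\ln(1+t)+(1-t)\ln(1-t)\ge t^2$.

*Centers.* Let $\mathcal K\subset P\times[-2,2]^T$ be a compact convex set of pairs $(u,c)$, where $c=(c_0,\dots,c_{T-1})$. Define

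$$
\Phi(c)=T\min\{\eta(u):(u,c)\in\mathcal K\},\qquad Z(\mathcal K)=\int \exp(-\Phi(c))\,dc,
$$

with $\min\emptyset=+\infty$. The function $\Phi$ is convex. The minimizer $u(c)$ is unique, and it is continuous in the interior of the domain of $\Phi$. If $Z(\mathcal K)>0$, the *center* $(v,\bar c)\in\mathcal K$ is the mean of $(u(c),c)$ under the density $\exp(-\Phi)/Z(\mathcal K)$.

*Weights.* Let $t_j=(J+j)/(2J)$ for $j=0,\dots,J$. Let $\theta_1,\dots,\theta_d$ be independent variables that take the value $t_j$ with probability

$$
\pi_j=2^{-j-2}/t_j\quad(j<J),\qquad \pi_J=2^{-J-1},
$$

and the value $0$ otherwise. Each has mean $1/2$, and equals $t_0=1/2$ with probability $1/2$. Put $\Theta_l=\theta_1\cdots\theta_l$ and $\Theta_0=1$. The expectation $\mathbb E$ only abbreviates a weighted sum of at most $(J+2)^d$ terms. Nothing is sampled.

*Blocks.* For $l=0,\dots,d$, divide $\{0,\dots,T-1\}$ into consecutive *blocks of level $l$*, of length $b^{d-l}$. A block of level $l<d$ has $b$ *children* of level $l+1$. The block of level $0$ is denoted by $I_0$, and the block $\{k\}$ by $k$.

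Given points $p,v_0',v_1',\ldots$ of $P$, we attach two vectors to each block. We set $X_{I_0}=p$ and, for $I$ of level $l$,

$$
X_I^+=X_I+\frac{2^{l-d}\Theta_l}{T}\sum_{k\in I}v_k'.
$$

For the first child of $I$, the vector $X$ is $X_I$. For each later child, it is the vector $X^+$ of the preceding child. Thus $X_k$ involves only $v'_0,\dots,v'_{k-1}$. If $I'$ has level $l$ and is the last child of $I$, then

$$
X_{I'}^+=X_I+2\theta_l(X_I^+-X_I).\tag{5}
$$

All these vectors satisfy $1\le e^\top X\le2$. We write

$$
\overline X=X/e^\top X\in P,\qquad \hat h(X)=(e^\top X)\,h(\overline X).
$$

The function $\hat h$ is convex when $h$ is convex.

Finally, let $Y_I=X_I$ for levels below $d$, and $Y_k=X_k^+$. For a block $I$ of level $l\ge1$, define the *gap*

$$
\Gamma_I(h)=\mathbb E\,\hat h(Y_I)-\mathbb E\big[\hat h(Y_I)\mid\theta_l=\tfrac12\big].
$$

It is nonnegative by Jensen's inequality, because $Y_I$ is affine in $\theta_l$.

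### 2.3. Algorithm

The inner algorithm receives functions $h_0,\dots,h_m$, a number $\Delta\ge\epsilon/2$, and a point $p\in P$ with $p>0$. Its purpose is to improve the bound $\max_ih_i(p)\le\Delta$.

**Algorithm 2.1 (One phase)**

1. Set $\mathcal K=P\times[-2,2]^T$ and $\lambda_{0,i}=1$ for $i=0,\dots,m$.
2. For $k=0,\dots,T-1$ do

   2.1 If $Z(\mathcal K)<(2/(nT^2))^T$, stop with failure. Otherwise compute the center $(v_k,\bar c)$. For every value of $\theta$, evaluate at $y_k=\overline{X_k+\Theta_dv_k/T}$ and add to $\mathcal K$ the constraints
   $$h_i(y_k)+\nabla h_i(y_k)^\top(u-y_k)\le0,\qquad i=0,\dots,m.$$

   2.2 Find $v_k'$ with $(v_k',\bar c)\in\mathcal K$ and $\chi(v_k,v_k')\le6/T$. If there is none, return to Step 2.1 with the same $k$ (a *null step*). Otherwise set $s_k=v_k'-v_k$.

   2.3 For every value of $\theta$, evaluate at $z_k=\overline{X_k^+}$. Set
   $$\gamma_{k,i}=\frac1T\,\mathbb E\big[\Theta_d(\nabla h_i(z_k)-\nabla h_i(y_k))\big],\qquad V_{k,i}=\Delta+\frac1{db}\sum_I\Gamma_I(h_i),$$
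   where the sum is over the blocks of levels $1,\dots,d$ that start at or before $k$.

   2.4 Let $a_k$ be the vector $\sum_i\lambda_{k,i}\gamma_{k,i}/V_{k,i}$, normalized to unit $\ell_\infty$ norm if it is nonzero. Add to $\mathcal K$ the constraint $|a_k^\top u-c_k|\le T^{-2}$, and set
   $$\lambda_{k+1,i}=\lambda_{k,i}\Big(1+2^{d+4}J\,\frac{\gamma_{k,i}^\top s_k}{V_{k,i}}\Big).$$

3. Return $p^+=\overline{X_{I_0}^+}$.

The gaps require no further evaluations. Indeed, if a block $I$ of level $l<d$ contains $k$, then $Y_I$ is the value of $X_k^+$ at $\theta_{l+1}=0$. All evaluation points lie in $P$ and are strictly positive.

**Algorithm 2.2 (Affine-scaling secant algorithm)**

1. To *test* a value $\tau$, put $h_0=f-\tau$ and $h_i=g_i$ for $i\ge1$.

   1.1 Find $p\in P$, $p>0$, at which the linearizations of all $h_i$ at $x_0$ are at most $L$. Set $\Delta=5L$.

   1.2 While $\Delta>\epsilon/2$, run Algorithm 2.1 and replace $(p,\Delta)$ by $(p^+,(1-2^{-d-1})\Delta)$.

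   1.3 The test succeeds if these steps can be completed and $\max_ih_i(p)\le\epsilon/2$ at the end.

2. Let $G=\|\nabla f(x_0)\|_\infty$. Start from the interval $[f(x_0)-2G,\ f(x_0)+2G+4L]$ and test its right endpoint.
3. While the interval is longer than $\epsilon/2$, test its midpoint. Keep the left half after a success and the right half otherwise.
4. Return the point of the last successful test.

### 2.4. Secant matrices

Let $h=\varphi+\psi$ be one of the $h_i$. The Hessians of the mollifications of $\varphi$ lie between $0$ and $H$. Passing to the limit, we see that $\varphi$ is continuously differentiable and that, for $y,z\in P$, there is a symmetric matrix $B$ with

$$
\nabla h(z)-\nabla h(y)=B(z-y),\qquad 0\preceq B\preceq H+\int_0^1\nabla^2\psi(y+t(z-y))\,dt.\tag{6}
$$

In particular $|B|\le2L$. Hence, on $P$, the function $h$ exceeds its linearization at any point of $P$ by at most $4L$.

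In Algorithm 2.1 we have $z_k-y_k=\Theta_ds_k/(T\,e^\top X_k^+)$, and $\|s_k\|_1^2\le12/T$ by (4). Take $B$ from (6) for the pair $y_k,z_k$, and put $B_{k,i}=\mathbb E[\Theta_d^2B/e^\top X_k^+]$. Then

$$
\gamma_{k,i}=T^{-2}B_{k,i}s_k,\qquad B_{k,i}\succeq0,\qquad |B_{k,i}|\le2L,\tag{7}
$$

and, whenever $\|\xi\|_1\le1$,

$$
B_{k,i}[\xi]\le H[\xi]+\mathbb E\,\nabla^2\psi(z_k)[\xi]+4MT^{-3\nu/2}.\tag{8}
$$

## 3. Technical lemmas

Throughout this section Assumption 2.1 holds, and we consider one phase. We use two classical results.

- *The Prékopa–Leindler inequality* [6]. If nonnegative integrable functions satisfy $F_0((c+c')/2)^2\ge F_1(c)F_2(c')$ for all $c,c'$, then $(\int F_0)^2\ge\int F_1\int F_2$.
- *Grünbaum's inequality for log-concave densities* [14]. A half-space containing the mean has probability at least $\exp(-1)$.

The proof of the first lemma adapts an argument of Maurey [15].

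**Lemma 3.1.** *Let $\mathcal K'\subset\mathcal K$ be compact and convex, let $\Phi'$ and $u'$ correspond to $\mathcal K'$, and let $(v,\bar c)$ be the center of $\mathcal K$. Suppose that $0\le\rho\le\exp(-\Phi')$ and $Z_\rho=\int\rho>0$. Then $v'=Z_\rho^{-1}\int u'(c)\rho(c)\,dc$ satisfies*

$$
\chi(v,v')\le\frac2T\ln\frac{Z(\mathcal K)}{Z_\rho}.
$$

**Proof:** Put $\zeta_i=(v_i-v_i')/(v_i+v_i')$. For all $u,u'$ in the simplex,

$$
\chi(u,u')\ge\sum_i\big(2\zeta_i(u_i-u_i')-\zeta_i^2(u_i+u_i')\big)=:\mu_1^\top u+\mu_2^\top u',
$$

with equality at $(v,v')$. The convexity of $\mathcal K$ and (4) give

$$
2\Phi\Big(\frac{c+c'}2\Big)\le\Phi(c)+\Phi'(c')-\frac T2\big(\mu_1^\top u(c)+\mu_2^\top u'(c')\big)
$$

whenever $\Phi(c)$ and $\Phi'(c')$ are finite. Apply the Prékopa–Leindler inequality to

$$
F_0=\exp(-\Phi),\qquad F_1=\exp\big(-\Phi+\tfrac T2\mu_1^\top u\big),\qquad F_2=\rho\exp\big(\tfrac T2\mu_2^\top u'\big),
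$$

and then apply Jensen's inequality to $\int F_1$ and $\int F_2$. The result is $Z(\mathcal K)^2\ge Z(\mathcal K)Z_\rho\exp(\frac T2\chi(v,v'))$. □

**Lemma 3.2.** *A phase has at most $4TJ+1$ null steps. If some $x_*\in P$ satisfies $h_i(x_*)\le0$ for all $i$, the phase does not fail.*

**Proof:** Let $\mathcal K$ and $\mathcal K'$ be the sets before and after Step 2.1, with masses $Z$ and $Z'$. Suppose that $Z'\ge3Z/4$. We show that Step 2.2 finds a point.

By Grünbaum's inequality and $\Phi'\ge\Phi$, every half-space containing $\bar c$ has mass at least $(\exp(-1)-1/4)Z\ge Z/10$ under $\exp(-\Phi')$. The convex function

$$
\zeta\mapsto\int\ln\big(1+\exp(\zeta^\top(c-\bar c))\big)\exp(-\Phi'(c))\,dc
$$

therefore tends to infinity along every ray from the origin, and has a minimizer $\zeta$. Stationarity says that

$$
\rho(c)=\frac{\exp(-\Phi'(c))}{1+\exp(-\zeta^\top(c-\bar c))}
$$

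has barycenter $\bar c$. Moreover, $\rho\ge\frac12\exp(-\Phi')$ on a half-space containing $\bar c$, so $Z_\rho\ge Z/20$. The point $v'$ of Lemma 3.1 then satisfies $(v',\bar c)\in\mathcal K'$ and $\chi(v_k,v')\le(2\ln20)/T\le6/T$.

Hence every null step multiplies the mass by less than $3/4$. The initial mass is at most $4^T$, and the logarithm of its ratio to the threshold in Step 2.1 is at most $T\ln(2nT^2)\le TJ$. This proves the first claim.

For the second, note that $x_*$ satisfies all linearized constraints. So $(x_*,c)\in\mathcal K$ for all $c$ in a cube of side $2T^{-2}$. Since $\eta(x_*)\le\ln n$, the mass never falls below $(2/(nT^2))^T$. □

From now on we consider a phase that does not fail, and $v_k$, $y_k$ denote the accepted values.

We call vectors $\xi_1,\dots,\xi_r$ *admissible* if they are the columns of $W^{1/2}O$, where $W=\operatorname{diag}(w)$, $w$ is in the simplex, and $O$ has spectral norm at most one. Deleting vectors or replacing them by zero preserves admissibility. By (2) and the Cauchy–Schwarz inequality,

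$$
\Big\|\sum_k\zeta_k\xi_k\Big\|_1\le\|\zeta\|,\qquad\Big|\sum_kQ[\xi_k]\Big|\le\sqrt r\,|Q|,\qquad\sum_kQ[\xi_k]\le|Q|\ \text{ if }Q\succeq0.\tag{9}
$$

The next lemma replaces the steps by admissible vectors. It concerns the secant matrices of the Lagrangian,

$$
Q_k=\sum_{i=0}^m\frac{\lambda_{k,i}}{V_{k,i}}B_{k,i}\succeq0.
$$

**Lemma 3.3.** *There are admissible vectors $\xi_0,\dots,\xi_{T-1}$ such that, for all $k$,*

$$
Q_k[s_k]\le\frac{400J^3}T\Big(Q_k[\xi_k]+\frac{|Q_k|}T\Big).
$$

**Proof:** We first find one scaling for all steps, by the dyadic argument of Rademacher and Menshov. Let $Z_k$ be the mass of the set whose center gives $v_k$. These sets are nested, so Lemma 3.1 and (4) yield

$$
\|\sqrt{v_{k'}}-\sqrt{v_k}\|^2\le\frac2T\ln\frac{Z_k}{Z_{k'}},\qquad k<k'.
$$

Over nonoverlapping intervals $[k,k']$, the right-hand sides add up to at most $2J$.

Each $\sqrt{v_k}-\sqrt{v_0}$ is a sum of increments over dyadic intervals, with at most one of each length $1,2,\dots,2^{J-1}$. For a fixed length, the componentwise maximum of the absolute increments has norm at most $\sqrt{2J}$. Hence $\|\max_kv_k\|_1\le(1+J\sqrt{2J})^2$.

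Componentwise, $v_k'\le2v_k+2(\sqrt{v_k'}-\sqrt{v_k})^2$. The vector $\tilde w=e/n+\max_k(v_k+v_k')$ therefore satisfies

$$
\|\tilde w\|_1\le1+3(1+J\sqrt{2J})^2+12\le31J^3.
$$

With $w=\tilde w/\|\tilde w\|_1$, we obtain $\|W^{-1/2}s_k\|^2\le31J^3\chi(v_k,v_k')\le186J^3/T$.

Next we use conjugacy. For $j<k$, both $(v_k,\bar c)$ and $(v_k',\bar c)$ satisfy the constraint added in Step 2.4 of iteration $j$. So $|a_j^\top s_k|\le2T^{-2}$. Let $e_0,\dots,e_{T-1}$ be the unit vectors of $\mathbb R^T$, and define in $\mathbb R^{n+T}$

$$
\tilde a_k=\big(W^{1/2}a_k,\ T^{-1/2}e_k\big),\qquad\tilde s_k=\Big(W^{-1/2}s_k,\ -T^{1/2}\sum_{j<k}(a_j^\top s_k)e_j\Big).
$$

Then $\tilde a_j^\top\tilde s_k=0$ for $j<k$, $\ \tilde a_k^\top\tilde s_k=a_k^\top s_k$, and $\|\tilde s_k\|^2\le200J^3/T$.

Apply the Gram–Schmidt process to the independent vectors $\tilde a_k$ to obtain orthonormal vectors $o_k$. Let $\xi_k$ be $W^{1/2}$ times the first $n$ components of $o_k$. These vectors are admissible, and

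$$
a_k^\top s_k=(\tilde a_k^\top o_k)(o_k^\top\tilde s_k)\le\big(|a_k^\top\xi_k|+T^{-1/2}\big)\|\tilde s_k\|.
$$

By (7), $Q_ks_k=\|Q_ks_k\|_\infty a_k$. Multiply the last inequality by $\|Q_ks_k\|_\infty$, and use

$$
|\xi_k^\top Q_ks_k|^2\le Q_k[\xi_k]\,Q_k[s_k],\qquad\|Q_ks_k\|_\infty^2\le|Q_k|\,Q_k[s_k].
$$

This gives $Q_k[s_k]^{1/2}\le(Q_k[\xi_k]^{1/2}+(|Q_k|/T)^{1/2})\|\tilde s_k\|$, and squaring completes the proof. □

In the next three lemmas we fix one function $h=h_i=\varphi+\psi$ and drop the index $i$. For a block $I$, let $\mathcal E(I)=\sum_{k\in I}\gamma_k^\top s_k\ge0$.

**Lemma 3.4.** *We have*

$$
(1+2^{-d})\,h(p^+)\le h(p)+\mathcal E(I_0)\qquad\text{and}\qquad V_{T-1}\le T^4\Delta.
$$

*If $h(p)\le\Delta$ and $h(p^+)\ge0$, then also $V_{T-1}\le2\Delta+3\mathcal E(I_0)$.*

**Proof:** Fix $\theta$, and let $\ell$ be the linearization of $h$ at $y_k$. By convexity,

$$
h(z_k)\le\ell(z_k)+(\nabla h(z_k)-\nabla h(y_k))^\top(z_k-y_k).
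$$

Multiply by $e^\top X_k^+$. Since $\ell$ is affine, $\ell\le h$, and $\ell(v_k')\le0$, we get

$$
\hat h(X_k^+)\le\hat h(X_k)+\delta_k,\qquad\delta_k=\frac{\Theta_d}T(\nabla h(z_k)-\nabla h(y_k))^\top s_k\ge0.
$$

Note that $\mathbb E\,\delta_k=\gamma_k^\top s_k$. For every block $I$ of level $l$, it follows that

$$
\hat h(X_I^+)\le\hat h(X_I)+\mathbb E\Big[\sum_{k\in I}\delta_k\Bigm|\theta_1,\dots,\theta_l\Big].\tag{10}
$$

Indeed,the case $l=d$ was just proved. For $l<d$, add (10) over the children of $I$, average over $\theta_{l+1}$, and use (5) with Jensen's inequality. The case $I=I_0$ is the first claim.

Gaps do not change when an affine function is subtracted from $h$. By Section 2.4, each gap is thus at most $8L$. There are at most $dT$ of them, so $V_{T-1}\le\Delta+8LT\le T^4\Delta$ by (3).

For the last claim, put $F(I)=\mathbb E\,\hat h(X_I)-\mathbb E\,\hat h(X_I^+)$. By (5) and Jensen's inequality, the sum of $F$ over the children of $I$ is at most $F(I)$. Its sum over any one level is therefore at most $F(I_0)\le\Delta$.

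Let $I'$ be a child of $I$, of level $l$. The children of $I$ define a chain of vectors that starts at $X_I$, passes through $Y_{I'}$, and ends at the vector (5). Inequality (10) along the first part of the chain gives

$$
\mathbb E\,\hat h(Y_{I'})\le\mathbb E\,\hat h(X_I)+\mathcal E(I).
$$

When $\theta_l=1/2$, the chain ends at $X_I^+$. This event has probability $1/2$ and $\delta_k\ge0$, so the second part of the chain gives

$$
\mathbb E\,\hat h(X_I^+)\le\mathbb E\big[\hat h(Y_{I'})\mid\theta_l=\tfrac12\big]+2\mathcal E(I).
$$

Hence $\Gamma_{I'}\le F(I)+3\mathcal E(I)$. Summing over the $b$ children of each block and over the $d$ levels, we obtain $\sum\Gamma_{I'}\le db(\Delta+3\mathcal E(I_0))$. □

We now compare curvatures at points that need not be close to each other.

**Lemma 3.5.** *Let $\xi_1,\dots,\xi_r$ be admissible and $\sigma(x)=\sum_k\nabla^2\psi(x)[\xi_k]$. Let $x=(1-\rho)x'+\rho x^\circ$, where $x',x^\circ\in P$ and $0<\rho\le1$. Then, for $0<R\le1$,*

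$$
\sigma(x)\le\frac{\sigma(x^\circ)+2\sqrt r\,MR^\nu}\rho+\frac{2r}{\rho^2R^2}\Big((1-\rho)h(x')+\rho h(x^\circ)-h(x)\Big).
$$

**Proof:** Let $\Xi$ have columns $\xi_k$. For $y\in P$ and $0\le t\le R$, let $A_y(t)$ be the mean of $\psi(y+\Xi\zeta)-\psi(y)$ over the sphere $\|\zeta\|=t$ in $\mathbb R^r$. The points involved lie in $\Omega$ by (9).

The Laplacian of $\zeta\mapsto\psi(y+\Xi\zeta)$ is $\sigma(y+\Xi\zeta)$. By (9) and Assumption 2.1, it differs from $\sigma(y)$ by at most $\sqrt r\,MR^\nu$. By the divergence theorem, $A_y'(t)$ is $t/r$ times the mean of this Laplacian over the ball of radius $t$. Thus

$$
\Big|A_y(t)-\frac{t^2}{2r}\sigma(y)\Big|\le\frac{t^2}{2r}\sqrt r\,MR^\nu.\tag{11}
$$

Averaging $\psi(x+\rho\Xi\zeta)\le(1-\rho)\psi(x')+\rho\psi(x^\circ+\Xi\zeta)$ over $\|\zeta\|=R$ gives

$$
A_x(\rho R)\le\rho A_{x^\circ}(R)+(1-\rho)\psi(x')+\rho\psi(x^\circ)-\psi(x).
$$

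Since $\varphi$ is convex, we may replace $\psi$ by $h$ in the last three terms. The result then follows from (11). □

The factor $\sqrt r$, in place of $r$, comes from the affine scaling. It allows every time scale to be controlled by the same bound.

**Lemma 3.6.** *For all admissible $\xi_0,\dots,\xi_{T-1}$,*

$$
\sum_{k=0}^{T-1}\frac{B_k[\xi_k]}{V_k}\le4^{d+2}d^2J^{d+2}\,\frac{T^3}U.
$$

**Proof:** Fix $\bar k<T$. We first bound $\sum_{k\le\bar k}B_k[\xi_k]$. For this purpose, replace $\xi_k$ by zero for $k>\bar k$, and consider only blocks that start at or before $\bar k$. Put

$$
K=\frac{T^3V_{\bar k}}U,\qquad\sigma_I(x)=\sum_{k\in I}\nabla^2\psi(x)[\xi_k],\qquad S_l=\sum_{I\text{ of level }l}\mathbb E\,\sigma_I(\overline{Y_I}).
$$

By (9) and (3), $0\le\sigma_I\le L\le K$. In particular $S_0\le K$.

Let $I$ have level $l\ge1$, length $r$, and parent $I^\circ$. Fix $\theta_1,\dots,\theta_{l-1}$. Then $Y_I=Y^\circ+\theta_lD$, where $Y^\circ=Y_{I^\circ}$ and $D$ are fixed vectors. Define

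$$
Y^j=Y^\circ+t_jD,\qquad\mu_j=\frac{\hat h(Y^j)-\hat h(Y^\circ)}{t_j}.
$$

The slopes $\mu_j$ are nondecreasing. For $j<J$ we have

$$
Y^j=\frac{t_j}{t_{j+1}}Y^{j+1}+\frac1{J+j+1}Y^\circ.
$$

So $\overline{Y^j}$ is a convex combination of $\overline{Y^{j+1}}$ and $\overline{Y^\circ}$, with weight $\rho\ge1/(4J)$ on the latter. The last parenthesis in Lemma 3.5 equals $t_j(\mu_{j+1}-\mu_j)/e^\top Y^j$, which is at most $t_j(\mu_{j+1}-\mu_j)$.

The probabilities satisfy $\sum_{j'>j}\pi_{j'}t_{j'}=\pi_jt_j$ for $j<J$. Therefore

$$
\sum_{j<J}\pi_jt_j(\mu_{j+1}-\mu_j)=\sum_{j\le J}\pi_jt_j(\mu_j-\mu_0),
$$

and the mean of the right-hand side over $\theta_1,\dots,\theta_{l-1}$ is $\Gamma_I$.

Use Lemma 3.5 when $\theta_l=t_j$ with $j<J$, the bound $\sigma_I\le L$ when $\theta_l=t_J$, and $Y_I=Y^\circ$ when $\theta_l=0$. We obtain

$$
\mathbb E\,\sigma_I(\overline{Y_I})\le4J\,\mathbb E\,\sigma_I(\overline{Y_{I^\circ}})+8J\sqrt r\,MR^\nu+\frac{32J^2r}{R^2}\Gamma_I+2^{-J}L.
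$$

Choose $R^2=bUr/T^3$, which is at most one because $br\le T$ and $U\le T$. There are at most $T/r$ blocks of level $l$. Since $\nu\le1$ and $b=T^{1/d}$, (3) and the definition of $V_{\bar k}$ give

$$
\frac Tr\sqrt r\,MR^\nu\le MT^{3-q}U^{1/2}\le K,\qquad\frac r{R^2}\sum_I\Gamma_I\le dK,\qquad\frac Tr2^{-J}L\le K.
$$

Consequently $S_l\le4JS_{l-1}+41dJ^2K$, and so $S_d\le12\cdot4^dd^2J^{d+1}K$. By (8), (9), and (3),

$$
\sum_{k\le\bar k}B_k[\xi_k]\le L+S_d+4MT^{1-3\nu/2}\le4^{d+2}d^2J^{d+1}\frac{T^3}U\,V_{\bar k}.
$$

This holds for every $\bar k$, and $V_k$ is nondecreasing. Summation by parts bounds the sum in the statement by the coefficient of $V_{\bar k}$ times

$$
1+\sum_{k<T-1}\Big(1-\frac{V_k}{V_{k+1}}\Big)\le1+\ln\frac{V_{T-1}}{V_0}\le1+4\ln T\le J,
$$

where we used Lemma 3.4. □

**Lemma 3.7.** *If $\max_ih_i(p)\le\Delta$ and the phase does not fail, then $\max_ih_i(p^+)\le(1-2^{-d-1})\Delta$.*

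**Proof:** Let $\beta=2^{d+4}J$ and $\bar\lambda=\sum_i\lambda_{T,i}$. The multipliers are nondecreasing in $k$. From (7) and Lemmas 3.3 and 3.6,

$$
\bar\lambda-(m+1)=\frac\beta{T^2}\sum_kQ_k[s_k]\le\frac{400\beta J^3}{T^3}\,\bar\lambda\Big(4^{d+2}d^2J^{d+2}\frac{T^3}U+\frac{2L}\Delta\Big)\le\frac{\bar\lambda}2.
$$

The last step uses (3) and the value of $U$. Hence $\lambda_{T,i}\le2(m+1)\le2^J$ for every $i$.

Fix $i$ and drop it from the notation. By (7) and (3),

$$
0\le\frac{\beta\gamma_k^\top s_k}{V_k}\le\frac{24\beta L}{T^3\Delta}\le1.
$$

Since $1+t\ge2^t$ on $[0,1]$, the update in Step 2.4 implies $\beta\sum_k\gamma_k^\top s_k/V_k\le J$. It follows that $\mathcal E(I_0)\le2^{-d-4}V_{T-1}$.

There is nothing to prove if $h(p^+)<0$. Otherwise Lemma 3.4 gives $\mathcal E(I_0)\le2^{-d-4}(2\Delta+3\mathcal E(I_0))$, so that $\mathcal E(I_0)\le2^{-d-2}\Delta$. The same lemma then yields

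$$
h(p^+)\le\frac{1+2^{-d-2}}{1+2^{-d}}\,\Delta\le(1-2^{-d-1})\Delta.\qquad\square
$$

## 4. Evaluation complexity

The main result bounds the number of evaluations from an arbitrary positive starting point. Its logarithmic factors are expressed through

$$
\Lambda=\ln\Big(3+m+n+\frac{L+M+\|\nabla f(x_0)\|_\infty}\epsilon\Big).
$$

**Theorem 4.1.** *Let Assumption 2.1 hold, let $\epsilon>0$, and let $d\ge1$ be an integer. Algorithm 2.2 returns an $\epsilon$-solution of (1) after at most*

$$
\kappa_d\,\Lambda^{2d+9}\Big(1+\Big(\frac L\epsilon\Big)^{1/3}+\Big(\frac M\epsilon\Big)^{1/q}\Big),\qquad q=2+\frac{3\nu}2-\frac\nu{2d},
$$

*evaluations, all at positive points of $P$. The constant $\kappa_d$ depends only on $d$.*

**Proof:** Consider a test with $\tau\ge f_*$, and let $x_*$ solve (1). Then $h_i(x_*)\le0$ for all $i$. The point $x_*+t(x_0-x_*)$ meets the requirements of Step 1.1 for small $t>0$. By Section 2.4, any point found in that step satisfies $\max_ih_i(p)\le5L$. Lemmas 3.2 and 3.7 show that the test succeeds.

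The initial interval contains $f_*$, again by Section 2.4. Its left endpoint therefore always remains at most $f_*$, while its right endpoint has always been tested successfully. The returned point satisfies $f\le f_*+\epsilon$ and $g_i\le\epsilon/2$.

It remains to count, with constants depending only on $d$. For a sufficiently large constant $C$, the first $d$th power above $CN_\epsilon\Lambda^{d+6}$ satisfies $T\ge UN_\epsilon$, because the corresponding $J$ is $\mathcal O(\Lambda+\ln C)$. Hence $T=\mathcal O(N_\epsilon\Lambda^{d+6})$ and $J=\mathcal O(\Lambda)$. There are $\mathcal O(\Lambda)$ tests, each with $\mathcal O(\Lambda)$ phases. By Lemma 3.2, a phase has $\mathcal O(TJ)$ steps, and each step uses at most $2(J+2)^d$ evaluations. □

Two cases need only $d=1$ and involve no loss in the exponent. If all functions satisfy condition (a), we may take $M=0$ and obtain $\tilde{\mathcal O}(1+(L/\epsilon)^{1/3})$ without any continuity of second derivatives. If $\nu=1$, we obtain $\tilde{\mathcal O}(1+((L+M)/\epsilon)^{1/3})$. For $\nu=1$ and large $d$, the exponent of $M/\epsilon$ approaches the second-order value $2/7$.

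We turn to lower bounds. The constructions adapt those of Nemirovsky [18] and Nesterov [19] in part 1, and those of Guzmán and Nemirovski [7] in part 2 (see also [3]). We include the proofs to show that the examples satisfy Assumption 2.1.

**Theorem 4.2.** *Let $N\ge1$, $n\ge6N+4$, and $m=0$, and let $P$ be the unit simplex.*

1. *For every deterministic algorithm that makes $N$ evaluations, there is a convex quadratic $f$ with $|\nabla^2f|\le L$ for which the output $x$ satisfies*
$$f(x)-f_*\ge\frac L{96(N+1)^3}.$$
2. *For every deterministic algorithm that makes $N$ evaluations, even if each also returns the Hessian, there is a convex $f$ satisfying condition (b) on $\mathbb R^n$ for which*
$$f(x)-f_*\ge\frac{\kappa}{\ln^2(N+2)}\min\Big\{\frac L{N^2},\ \frac M{N^{2+3\nu/2}}\Big\},$$
*where $\kappa>0$ is an absolute constant.*

**Proof:** Let $x_1,\dots,x_N$ be the evaluation points and $x_{N+1}$ the output.

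*Part 1.* Put $r=3N+2$, $K=2N+1$, and $a^2=1/(Kr)$. Let $C=(I,\,-I,\,0)\in\mathbb R^{r\times n}$, and define

$$
f(x)=\frac L8\Big((u_1-a)^2+\sum_{j<K}(u_j-u_{j+1})^2+u_K^2\Big),\qquad u_j=o_j^\top Cx,
$$

with orthonormal $o_1,\dots,o_K\in\mathbb R^r$. Then $|\nabla^2f|\le L$.

Choose the $o_j$ successively, each orthogonal to $Cx_k$ for all $k\le\min\{j,N+1\}$. This imposes fewer than $r$ conditions on each vector. The answer at $x_k$ involves only $o_1,\dots,o_k$, so the construction is consistent.

At the output $u_{N+1}=0$, and hence $f\ge La^2/(8(N+1))$. The values $u_j=a(1-j/(K+1))$ give $f=La^2/(16(N+1))$. They are attained on $P$, since $C(P)$ contains the Euclidean ball of radius $r^{-1/2}$. Subtracting gives the claim.

*Part 2.* Let $r$ be a power of two with $N+1\le r<2(N+1)$. Put $\delta=r^{-3/2}/4$ and $\rho=4+\ln r$. On $\mathbb R^r$ define the convex function

$$
S(u)=\min_t\Big\{t+\frac\delta\rho\sum_iz_i^\rho\Big\},\qquad z_i=\max\Big\{\frac{u_i-t}\delta,0\Big\}.
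$$

At the minimizer $\sum_iz_i^{\rho-1}=1$. It follows that $|S(u)-\max_iu_i|\le\delta$, and that $S$ is locally independent of the components below $\max_iu_i-\delta$.

For a direction $\zeta$, let $\zeta^\circ$ be obtained by subtracting from each component the mean of $\zeta$ with weights $z_i^{\rho-2}$. Implicit differentiation gives

$$
\nabla^2S[\zeta,\xi]=\frac{\rho-1}\delta\sum_iz_i^{\rho-2}\zeta_i^\circ\xi_i^\circ,\qquad\nabla^3S[\zeta,\xi,\omega]=\frac{(\rho-1)(\rho-2)}{\delta^2}\sum_iz_i^{\rho-3}\zeta_i^\circ\xi_i^\circ\omega_i^\circ.
$$

By Hölder's inequality, $\sum_iz_i^{\rho-2}\le3$ and $\sum_iz_i^{\rho-3}\le9$. On directions of unit $\ell_\infty$ norm, the two derivatives are thus bounded by $12\rho/\delta$ and $72\rho^2/\delta^2$. The Hessian is consequently $\nu$-Hölder continuous in that norm, with constant $72\rho^2/\delta^{1+\nu}$.

Now let $C=(\mathsf H,\,-\mathsf H,\,0)\in\mathbb R^{r\times n}$, where $\mathsf H$ is a Hadamard matrix. Then $\|Cx\|_\infty\le\|x\|_1$. Also, $C(P)$ contains the Euclidean unit ball, because $\|\mathsf H^\top\zeta\|_\infty\ge\|\zeta\|$ for all $\zeta$. Define

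$$
f(x)=\alpha S(u),\qquad u_k=\varsigma_k(Cx)_{j_k}-2k\delta,\qquad\alpha=\frac{\min\{L\delta,\,M\delta^{1+\nu}\}}{72\rho^2},
$$

with signs $\varsigma_k$ and a permutation $j_1,\dots,j_r$. This function satisfies (b).

For $k\le N+1$, choose $j_k$ among the unused indices to maximize $|(Cx_k)_j|$, and let $\varsigma_k$ be the sign of that component. Complete the choices arbitrarily. At $x_k$ we have $u_i\le u_k-2\delta$ for $i>k$. So $f$ is independent of the later choices near $x_k$, and the construction is consistent.

At the output, $f\ge-\alpha(2r+1)\delta$. At a point of $P$ with $\varsigma_k(Cx)_{j_k}=-r^{-1/2}$ for all $k$, we have $f\le-\alpha(r^{-1/2}+\delta)$. The difference is at least $\alpha/(2\sqrt r)$, which gives the claim. □

The examples in Theorem 4.2 need only $\mathcal O(N)$ variables and have gradients of size $\mathcal O(L)$ on $P$. Letting $d$ grow in Theorem 4.1, we arrive at the optimal exponent.

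**Corollary 4.1.** *Fix $L,M>0$ and $\nu\in[0,1]$. Consider the problems satisfying Assumption 2.1 in which $m$, $n$, and $\|\nabla f(x_0)\|_\infty$ are at most $1/\epsilon$. As $\epsilon\to0$, the least number of evaluations with which a deterministic algorithm can guarantee an $\epsilon$-solution is*

$$
\epsilon^{-\max\{1/3,\ 2/(4+3\nu)\}+o(1)}.
$$

*The same is true on the subclass with $\varphi=0$. On that subclass, if $\nu\le2/3$, the exponent is unchanged when each evaluation also returns the exact Hessians of all the functions.*
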